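# On Deep Ensemble Approximation from an Elementary Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the universal approximation theorem behind the *deep ensemble learning* model of Zhang, Cui and Gouza. The theorem says that one layer of *bounded sigmoidal* unit models can uniformly approximate any continuous function on a compact set. Our proof uses a weighted average, a geometric series and the floor function. It needs no measure theory, Hahn–Banach theorem, Fourier transform or form of the Weierstrass theorem. We also derive the $2^d$ lower bound for a product of $d$ features from one triangular matrix, and recover the $O(d)$ count for deep ensembles. Two of the original claims fail when read literally, and we justify their corrections with counterexamples.

## 1 Introduction

Universal approximation is one of the first theorems taught about neural networks, yet its proof usually passes the hard step to another major theorem. Recent elementary proofs avoid this at the price of two or three hidden layers [10, 17].

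In this paper, we give an elementary proof for a single layer, in the setting of Zhang, Cui and Gouza [19]. Formally, let $g$ be a target function on a feature space $\mathcal X\subset\mathbb R^d$. An ensemble of $n$ *unit models* with activation $\sigma$ predicts $h(F(\mathbf x))$, where

$$F(\mathbf x)=\sum_{i=1}^n v_i\,\sigma(\mathbf w_i^\top\mathbf x+b_i). \tag{1}$$

The main theorem of [19], its Theorem 1, asserts that such ensembles approximate $g$. We prove this with $h$ equal to the identity, using three observations:

- a softmax average of finitely many values of $g$ is close to $g$, and is a quotient of two sums of exponentials;
- a geometric series removes the denominator;
- an exponential is approximated by counting the equally spaced levels below it, with one unit model per level.

Section 2 compares this argument with earlier ones, and Section 3 fixes the notation. The main theorem is proved in Section 4. Section 5 treats the other two theorems of [19], which concern the unit model number, and Section 6 concludes.

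## 2 Related Works

Three lines of research bear on this paper.

**Universal Approximation:** The theorem is due to Cybenko [3] for continuous sigmoidal functions and to Hornik, Stinchcombe and White [6] for monotone ones. Jones [7] and Chen, Chen and Liu [2] treated bounded ones. Cybenko's proof, followed in [19] and in the recent survey [11], uses the Hahn–Banach theorem, the Riesz representation theorem and uniqueness of the Fourier transform. The elementary proofs of Monico [10] and Sung [17] need three and two hidden layers respectively on general compact sets, and their sigmoids are continuous and monotone.

The closest earlier proof, and the simplest we know for one layer, is that of [6] with exponentials in place of cosines (see [4, 13, 18]). It obtains the density of exponential sums from the Stone–Weierstrass theorem, then replaces each exponential by a staircase. We keep this outline, and our Lemma 1 is a closed form of the classical staircase.

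The simplification is in the density step, which holds all the multivariate difficulty. The usual proof of Stone–Weierstrass requires polynomial approximation of $|t|$, lattice operations, two-point interpolation and two nested covering arguments. The elementary version in [1] requires two separation lemmas and a decomposition into level sets. Using Bernstein polynomials instead requires binomial moment identities, a change of variables and an extension of $g$ to a box. We need one finite net, one inequality and a geometric series.

**Normalized Kernel Averages:** Averages of this kind are classical; see Shepard [15]. The same softmax average, with the same affine scores, is used by Shi and Liao [16] for transformers. Passing through quotients on the way to polynomials goes back to Runge's proof of the Weierstrass theorem (see [13]). Our contribution is to combine these ideas: expanding the softmax denominator gives a direct proof of the single-layer theorem. We have not found this proof in the literature.

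**Unit Model Numbers:** The $2^d$ theorem, its sign construction and the product tree are due to Lin, Tegmark and Rolnick [8], and are extended in [9]. Our lower bound condenses their rank argument, which is an instance of the partial derivative method [12]. The number $2^{d-1}$ below is the known Waring rank of $x_1\cdots x_d$ [5, 14]. We prove what we need directly.

## 3 Notations and Terminology Definitions

### 3.1 Notations

Bold letters denote vectors and matrices, calligraphic letters denote sets, and $\|\cdot\|$ is the Euclidean norm. The step function $H(t)$ equals $1$ for $t\ge0$ and $0$ otherwise. For a multi-index $\alpha$ and an index set $\mathcal S$, we write $|\alpha|=\sum_j\alpha_j$, $\mathbf w^\alpha=\prod_j w_j^{\alpha_j}$ and $\mathbf w^{\mathcal S}=\prod_{j\in\mathcal S}w_j$. The multi-index $(1,\dots,1)$ is written $\mathbf 1$.

### 3.2 Terminology Definitions

**Definition 1 (Bounded Sigmoidal Function):** A function $\sigma:\mathbb R\to\mathbb R$ is *bounded sigmoidal* if it is bounded, tends to $0$ at $-\infty$ and tends to $1$ at $+\infty$. Equivalently,

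$$\eta(r)=\sup_{|t|\ge r}|\sigma(t)-H(t)|$$

is finite at $r=0$ and tends to $0$ as $r\to\infty$.

**Definition 2 (Exponential Sum):** An *exponential sum* is a finite real linear combination of functions $e^{\ell(\mathbf x)}$ with $\ell$ affine. Constants are exponential sums. So are sums and products of exponential sums, since $e^{\ell_1}e^{\ell_2}=e^{\ell_1+\ell_2}$.

## 4 Deep Ensemble Learning Model

### 4.1 Universal Function Approximation with One Layer

Throughout this part, $\sigma$ is bounded sigmoidal and $\mathcal X\subset\mathbb R^d$ is nonempty and compact. We do not assume that $\sigma$ is continuous, monotone or measurable.

**Lemma 1.** *Every exponential sum is a uniform limit on $\mathcal X$ of functions of the form (1).*

**Proof.** Functions of the form (1) make up a vector space. It therefore suffices to treat one exponential $u=e^{\ell}$, rescaled so that $0<u\le1$ on $\mathcal X$. The function

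$$F_m(\mathbf x)=\frac1m\sum_{k=1}^m\sigma\Big(2m^2\big(\ell(\mathbf x)-\log\tfrac km\big)\Big)$$

has the form (1). With $H$ in place of $\sigma$ it would equal $\lfloor mu(\mathbf x)\rfloor/m$, which is within $1/m$ of $u(\mathbf x)$.

For each $\mathbf x\in\mathcal X$, all but at most one $k$ satisfy $|u(\mathbf x)-k/m|\ge1/(2m)$. For these $k$ the argument of $\sigma$ has absolute value at least $m$, because $\log$ has slope at least $1$ on $(0,1]$. Hence

$$\sup_{\mathcal X}|F_m-u|\le\frac1m+\frac{\eta(0)}m+\eta(m)\longrightarrow0.\qquad\blacksquare$$

**Theorem 1.** *For every continuous $g:\mathcal X\to\mathbb R$ and every $\epsilon>0$, there is a function $F$ of the form (1) with $|F(\mathbf x)-g(\mathbf x)|<\epsilon$ for all $\mathbf x\in\mathcal X$.*

**Proof.** By uniform continuity, choose $\delta>0$ such that $|g(\mathbf x)-g(\mathbf a)|\le\epsilon/4$ whenever $\|\mathbf x-\mathbf a\|\le2\delta$. Choose a finite set $\mathcal A\subset\mathcal X$ that has a point within $\delta$ of each point of $\mathcal X$. For $\lambda>0$, define the exponential sums

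$$p_{\mathbf a}(\mathbf x)=e^{\lambda(2\mathbf a^\top\mathbf x-\|\mathbf a\|^2)},\qquad N=\sum_{\mathbf a\in\mathcal A}g(\mathbf a)\,p_{\mathbf a},\qquad D=\sum_{\mathbf a\in\mathcal A}p_{\mathbf a}.$$

Note that $p_{\mathbf a}(\mathbf x)=e^{\lambda\|\mathbf x\|^2}e^{-\lambda\|\mathbf x-\mathbf a\|^2}$. If $\mathbf x\in\mathcal X$ and $\|\mathbf x-\mathbf a\|>2\delta$, comparison with a point of $\mathcal A$ within $\delta$ of $\mathbf x$ gives $p_{\mathbf a}(\mathbf x)/D(\mathbf x)\le e^{-3\lambda\delta^2}$. The weights $p_{\mathbf a}/D$ are positive and sum to $1$, so

$$\left|\frac{N(\mathbf x)}{D(\mathbf x)}-g(\mathbf x)\right|\le\sum_{\mathbf a\in\mathcal A}|g(\mathbf a)-g(\mathbf x)|\,\frac{p_{\mathbf a}(\mathbf x)}{D(\mathbf x)}\le\frac\epsilon4+2|\mathcal A|\,e^{-3\lambda\delta^2}\max_{\mathcal X}|g|.$$

Fix $\lambda$ so that the right side is less than $\epsilon/2$.

Put $c=1/\max_{\mathcal X}D$. On $\mathcal X$ we have $0\le1-cD\le1-c\min_{\mathcal X}D<1$, so the geometric series

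$$\frac ND=cN\sum_{k=0}^\infty(1-cD)^k$$

converges uniformly. Its partial sums are exponential sums. Take one within $\epsilon/4$ of $N/D$, and use Lemma 1 to take $F$ within $\epsilon/4$ of that partial sum. $\blacksquare$

### 4.2 Scope of the Theorem

The statement printed in [19] allows an arbitrary $g$, all $\mathbf x\in\mathbb R^d$ and $\epsilon=0$. The strict inequality rules out $\epsilon=0$. The other two allowances also fail, even if $h$ is chosen freely. Take $d=1$ and $\sigma=H$, so that $h\circ F$ is piecewise constant with finitely many pieces.

- It cannot be within $1/2$ of $\sin x$ on all of $\mathbb R$, so compactness cannot be dropped.
- It cannot have error below $1/2$ throughout $[0,1]$ for the indicator of the rationals, so continuity cannot be dropped.

The proof in [19] aims at density in $C(\mathbb R^d)$. Theorem 1 gives this density for uniform convergence on compact sets, with a weaker hypothesis on $\sigma$. On a finite feature space, such as the space $\{0,1\}^d$ considered in [19], it applies to every $g$.

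Theorem 1 also covers classification on the whole space. Let $g:\mathbb R^d\to\{0,1\}$ be Borel and let $P$ be a Borel probability measure. By Lusin's theorem, $g$ has a continuous restriction to some compact $\mathcal X$ with $P(\mathcal X)>1-\epsilon$. Apply Theorem 1 there with error $1/2$, and take $h(z)=H(z-1/2)$. Then $P(h\circ F\ne g)<\epsilon$.

## 5 Performance Analysis of the Ensemble Model

We now count the unit models needed for the product $x_1\cdots x_d$.

### 5.1 Unit Model Number with a Single Layer

Let $\sigma$ be $d$ times continuously differentiable. We say that $F$ *matches the product* if $F(\mathbf x)=x_1\cdots x_d+o(\|\mathbf x\|^d)$ as $\mathbf x\to\mathbf 0$. This is the notion of approximation used in the proofs of [8, 19]. It gives any desired accuracy with the same number of units, because $t^{-d}F(t\mathbf x)\to x_1\cdots x_d$ uniformly on bounded sets as $t\to0$.

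By Taylor's theorem, $F$ matches the product exactly when

$$\partial^\alpha F(\mathbf 0)=\sum_{i=1}^n v_i\,\sigma^{(|\alpha|)}(b_i)\,\mathbf w_i^\alpha=\begin{cases}1,&\alpha=\mathbf 1,\\0,&\alpha\neq\mathbf 1,\ |\alpha|\le d.\end{cases}\tag{2}$$

**Theorem 2.**

1. *If $\sigma^{(d)}(b)\ne0$, then $2^d$ units with common bias $b$ suffice to match the product.*
2. *If $\sigma^{(k)}(b)\ne0$ for $0\le k\le d$, then any matching ensemble with common bias $b$ has $n\ge2^d$.*
3. *With arbitrary biases, any matching ensemble has $n\ge2^{d-1}$.*

**Proof.** **Part 1:** Take one unit for each $\mathbf w\in\{-1,1\}^d$, with ensemble weight $w_1\cdots w_d/(2^d\sigma^{(d)}(b))$. The average

$$2^{-d}\sum_{\mathbf w}\mathbf w^{\alpha+\mathbf 1}=\prod_{j=1}^d\frac{1-(-1)^{\alpha_j}}2$$

equals $1$ if every $\alpha_j$ is odd, and $0$ otherwise. For $|\alpha|\le d$, the first case means $\alpha=\mathbf 1$. This gives (2).

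**Part 2:** Index a square matrix $\mathbf M$ by the subsets of $\{1,\dots,d\}$, listed in order of size, and set

$$M(\mathcal S,\mathcal T)=\sum_{i=1}^n v_i\,\mathbf w_i^{\mathcal S}\,\mathbf w_i^{\mathcal T^c}.$$

It is a sum of $n$ matrices of rank at most one. When $|\mathcal S|\le|\mathcal T|$, the monomial $\mathbf w^{\mathcal S}\mathbf w^{\mathcal T^c}$ has degree at most $d$, so by (2) the entry is nonzero exactly when $\mathcal S=\mathcal T$. Thus $\mathbf M$ is triangular with nonzero diagonal, and $n\ge\operatorname{rank}\mathbf M=2^d$.

**Part 3:** Now take subsets and complements in $\{1,\dots,d-1\}$. Let $z_i$ be the last coordinate of $\mathbf w_i$, and set

$$M(\mathcal S,\mathcal T)=\sum_{i:\,z_i\ne0}v_i\,\sigma^{(d)}(b_i)\,\big(\mathbf w_i^{\mathcal S}z_i^{-|\mathcal S|}\big)\big(\mathbf w_i^{\mathcal T^c}z_i^{|\mathcal T|+1}\big).$$

Again the rank is at most $n$. When $|\mathcal S|\le|\mathcal T|$, the combined monomial has degree exactly $d$ and a positive exponent on $z_i$. The terms with $z_i=0$ can then be restored, and (2) shows that the entry is $1$ if $\mathcal S=\mathcal T$ and $0$ otherwise. Hence $n\ge2^{d-1}$. $\blacksquare$

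The proof in [19] takes the logistic function $\sigma(t)=1/(1+e^{-t})$ and omits the biases from its expansion. For this function, $\sigma^{(k)}=Q_k(\sigma)$, where $Q_0(y)=y$ and $Q_{k+1}=y(1-y)Q_k'$. By Rolle's theorem and induction, $Q_k$ has degree $k+1$ and has $k+1$ simple roots in $[0,1]$. Thus, for all but finitely many common biases, the required number is exactly $2^d$.

Some restriction on the biases is necessary. For $d\ge3$, the polynomial $Q_{d-1}$ has a simple root in $(0,1)$, so there is a $b$ with $\sigma^{(d-1)}(b)=0\ne\sigma^{(d)}(b)$. In Part 1, keep only the units with $w_d=1$ and double their ensemble weights. Only $\alpha=\mathbf 1$ and $\alpha=(1,\dots,1,0)$ survive the sum over signs, and the choice of $b$ removes the latter. With free biases, the exact number for the logistic function is therefore $2^{d-1}$ when $d\ge3$.

These lower bounds concern Taylor matching. If accuracy is required only on $\{0,1\}^d$, the single unit $\sigma(\lambda(x_1+\dots+x_d-d+\frac12))$ suffices for large $\lambda$.

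### 5.2 Unit Model Number with Multiple Layers

For completeness, we give the tree construction of [8, 19] together with its convergence argument.

**Theorem 3.** *Let $d\ge2$, and let $\sigma$ be twice continuously differentiable with $\sigma''(b)\ne0$ for some $b$. On any bounded set, $x_1\cdots x_d$ can be uniformly approximated to any accuracy by a binary tree of ensembles with $4(d-1)$ units and $\lceil\log_2d\rceil+1$ levels, counting the inputs as a level.*

**Proof.** Part 1 of Theorem 2 gives four-unit ensembles $G_t(y,z)$ that converge to $yz$ uniformly on bounded sets as $t\to0$. Place $G_t$ at each of the $d-1$ internal nodes of a balanced binary tree with leaves $x_1,\dots,x_d$.

Suppose the inputs $y_t,z_t$ of a node converge uniformly to bounded functions $y,z$. They are then uniformly bounded for small $t$, so $G_t(y_t,z_t)-y_tz_t\to0$ and $y_tz_t\to yz$ uniformly. By induction, the output at the root converges uniformly to the product. $\blacksquare$

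Among binary trees, these numbers of nodes and levels are minimal. Indeed, an approximation with error below $1/2$ on $[0,1]^d$ must depend on every feature, so its tree has at least $d$ leaves.

## 6 Conclusion

We have proved single-layer universal approximation for every bounded sigmoidal activation and every compact feature space, using only compactness and first-year calculus. A softmax average and a geometric series replace the density theorem on which the standard proof depends. For the product of $d$ features, triangular matrices give the lower bound $2^d$ for a nondegenerate common bias and $2^{d-1}$ for free biases, while a tree needs only $4(d-1)$ units.
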